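# Sharp Factorial Exponents in Fritz John Type Criteria and Duality for Multiphase Linear Control Problems with Regular Strongly Convex Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed-endpoint control problem with $n$ states is studied. Its dynamics are linear with piecewise constant matrices, its cost is convex, and its mixed constraints are strongly convex and regular in the control. Neither normality nor a Slater condition is assumed. For constraints strongly convex jointly in state and control, optimality is characterized by $n$ rounds of abnormal Fritz John multipliers followed by a normal one. A process violating the constraints by $\varepsilon$ has its state within $C\varepsilon^{1/n!}$ of a feasible state. The Fritz John type dual, restricted to normal multipliers of norm at most $M$, has a gap of at most $CM^{-1/(2\cdot n!-1)}$. For every $n$, one example with a single ball constraint shows that the number of rounds and both exponents are best possible. In the corresponding nonlinear program, one multiplier suffices and the gap is $O(1/M)$.

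**Keywords:** Fritz John Criteria; Control Problem; Fritz John Type Dual; Hölder Error Bound; Abnormal Multiplier

## 1. Introduction

Many controlled systems operate in phases. A plant changes its production line, a reservoir passes from one season to the next, and a rocket discards a stage. When the prescribed final state is at the limit of what the system can reach, normal multipliers may fail to exist. One then wants to know what abnormal multipliers can certify, and how much a small violation of the constraints can change the answer.

Duality for control problems goes back to Mond and Hanson [1]. In nonlinear programming, Weir and Mond [2] showed that a strict convexity requirement on the constraints lets Fritz John multipliers replace a constraint qualification. Husain and Srivastav [3] carried this idea to control problems, assuming that $\int y^Tg\,dt$ is strictly pseudoconvex for the multiplier $y$. That assumption fails whenever $y$ vanishes on an interval, because the functional then ignores the control there. It is natural to ask how much survives if strictness is required only of the function $g$.

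Several earlier ideas enter the answer. Successive use of abnormal multipliers underlies Olech's lexicographic description of extremal solutions [4] and the facial reduction of Borwein and Wolkowicz [5]. Wang and Pang [6] and Sturm [7] proved error bounds for quadratic and semidefinite systems in which each reduction step halves the exponent. Lindstrom, Lourenço and Pong [8] composed such one-step estimates for other finite-dimensional cones. In control, Quincampoix and Veliov [9] and Domínguez Corella and Veliov [10] derived Hölder stability of bang-bang solutions from the order of isolated zeros of the switching function.

Here the switching function may vanish on whole phases, and no assumption is made about its zeros. For piecewise time-invariant linear dynamics and regular strongly convex constraints, we determine the exact worst-case exponents. A reduction step in a system of effective dimension $d$ can divide the exponent by $d$, and the losses for $d=n,n-1,\dots,2$ can all occur in one problem. The resulting exponent $1/n!$ does not depend on the numbers of phases, controls or constraints. To our knowledge, neither this bound nor its sharpness has appeared before. The extremal example also shows that the weak duality theorem of [3] fails if its hypothesis on $\int y^Tg\,dt$ is replaced by strong convexity of $g$.

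## 2. Control Problem and Related Preliminaries

Let $I=[a,b]$. A *process* is a pair $w=(x,u)\in W^{1,\infty}(I,\mathbb R^n)\times L^\infty(I,\mathbb R^m)$ satisfying (2) below. Pointwise relations are understood almost everywhere.

**(CP):** Minimize $J(w)=\int_I f(t,x,u)\,dt$ subject to

$$x(a)=\alpha,\qquad x(b)=\beta,\tag{1}$$

$$\dot x=h(t,x,u):=A(t)x+B(t)u+h_0(t),\tag{2}$$

$$g_i(t,x,u)\le0,\qquad i=1,\dots,p.\tag{3}$$

The following assumptions are in force.

**(A1)** The interval $I$ is divided into finitely many closed intervals, called *phases*. On each phase, $A$ and $B$ are constant, and $f$, $g$ and their derivatives in $(x,u)$ are continuous. The function $f$ is convex in $(x,u)$, and $h_0\in L^\infty$.

**(A2)** There is $\kappa>0$ such that, for all $i$, $t$ and $w,w'\in\mathbb R^{n+m}$,

$$g_i(t,w')\ge g_i(t,w)+\nabla g_i(t,w)^T(w'-w)+\kappa Q(w'-w).$$

Here either **(a)** $Q(x,u)=|x|^2+|u|^2$, or **(b)** $g$ is independent of $x$ and $Q(x,u)=|u|^2$.

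**(A3)** Feasible processes exist. There is $\eta>0$ such that each feasible $(x,u)$ admits $\tilde u\in L^\infty$ with $g_i(t,x(t),\tilde u(t))\le-\eta$ for all $i$.

A process admitting such a $\tilde u$, for some $\eta>0$, is called *regular*. The pair $(x,\tilde u)$ need not satisfy (2). Thus (A3) is a uniform version of the usual regularity of mixed constraints (see [11]), and it holds for any feasible problem with the constraint $|u|^2\le1$. By contrast, a *Slater process* is a process satisfying (1) and $g_i\le-\eta_0$ for all $i$ and some $\eta_0>0$. Its existence is not assumed.

A *block* is an interval $K$ that is a union of phases. Given a feasible $\bar w=(\bar x,\bar u)$, let (CP$_K$) be the problem on $K$ with the end values of $\bar x$. Let $Z(K)$ be the space of solutions of $\dot\zeta=-A^T\zeta$ on $K$ with $B^T\zeta=0$. The *effective dimension* of $K$ is

$$d(K)=n-\dim Z(K).$$

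For $0<\varepsilon\le1$, a process is *$\varepsilon$-feasible* if all $g_i\le\varepsilon$ and each end condition holds within $\varepsilon$. By (A2) and (2), these processes are uniformly bounded, as are the functions $\tilde u$ in (A3).

The letters $c,C$ denote positive constants that may depend on the data and on a fixed reference process and multiplier. They do not depend on $\varepsilon$ or on the $\varepsilon$-feasible process. For multipliers we write $|y|=\sum_i|y_i|$.

The Fritz John conditions, with $r\in\mathbb R$, $y\in L^\infty$ and $z\in W^{1,\infty}$, are

$$rf_x+g_x^Ty+A^Tz+\dot z=0,\tag{4}$$

$$rf_u+g_u^Ty+B^Tz=0,\tag{5}$$

$$y^Tg=0,\qquad (r,y)\ge0.\tag{6}$$

We call $(y,z)$ a *normal multiplier* if $r=1$, and an *abnormal multiplier* if $r=0$ and $y\ne0$.

A pair $(x,u)$ satisfying (4) and (5) with $r=1$ minimizes

$$L(x,u)=\int\{f+y^Tg+z^T(h-\dot x)\}\,dt\tag{7}$$

among pairs with the same end values, provided $y\ge0$. Indeed, $L$ is convex, and integration by parts shows that its derivative vanishes.

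The following proposition is classical in substance. We prove it in the form needed.

**Proposition 1 (Necessary Conditions).** Let $\bar w$ be feasible and regular.

1. If there is no Slater process, then $\bar w$ has an abnormal multiplier.
2. If there is a Slater process and $\bar w$ is optimal, then $\bar w$ has a normal multiplier.

**Proof.** Let $\mathcal P$ be the affine set of processes satisfying (1), and put $G(w)=g(\cdot,w(\cdot))\in L^\infty$. There is a positive functional $\Lambda\in(L^\infty)^*$ with

$$rJ(w)+\Lambda G(w)\ge rJ(\bar w)\qquad(w\in\mathcal P).$$

In case 1, this holds with $r=0$ and $\Lambda\ne0$, by separating the convex set $G(\mathcal P)+L^\infty_+$ from the interior of the negative cone. In case 2, it holds with $r=1$, by the convex multiplier theorem under Slater's condition [12, Section 8.3]. Taking $w=\bar w$ gives $\Lambda G(\bar w)=0$.

For $v\in L^\infty$, let $\dot\xi=A\xi+Bv$ and $\xi(a)=0$. The derivative of $rJ+\Lambda G$ at $\bar w$ in the direction $(\xi,v)$ vanishes whenever $\xi(b)=0$. Hence there is $\lambda\in\mathbb R^n$ such that, for all $v$,

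$$r\int(f_x^T\xi+f_u^Tv)\,dt+\Lambda(g_x\xi+g_uv)+\lambda^T\xi(b)=0.\tag{8}$$

Since $\|\xi\|_\infty\le C\|v\|_1$, it follows that $|\Lambda(g_uv)|\le C\|v\|_1$.

Write $\mathbf 1=(1,\dots,1)^T$. Convexity gives

$$g_u(\tilde u-\bar u)\le-\eta\mathbf 1-G(\bar w).\tag{9}$$

Take $v=\varphi(\tilde u-\bar u)$ with $\varphi\ge0$ bounded. Positivity gives $\Lambda(\varphi G(\bar w))=0$, so (9) yields $\eta\Lambda(\varphi\mathbf 1)\le C\|\varphi\|_1$. Thus $\Lambda$ is continuous in the $L^1$ norm. It is therefore represented by some $y\in L^\infty$, and (6) holds. Define $z$ by (4) and $z(b)=\lambda$. Integration by parts in (8) gives (5). ∎

## 3. Sufficiency and Stability of Fritz John Type Criteria

Fix a regular feasible $\bar w$, a block $K$, and an abnormal multiplier $(y,z)$ of (CP$_K$) at $\bar w$. Put $\sigma=B^Tz$ and $d=d(K)$.

**Definition 1.** A phase of $K$ is *locked* by $(y,z)$ if $y$ is not almost everywhere zero on it.

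**Lemma 1.**

1. $c|y|\le|\sigma|\le C|y|$.
2. $z(t)\notin\{\zeta(t):\zeta\in Z(K)\}$ for every $t\in K$. Consequently $d\ge1$, and $d(K')\le d-1$ for every block $K'\subset K$ of unlocked phases.
3. Each locked phase $P$ contains a finite nonempty set $T$ such that
$$|\sigma(t)|\ge c\,\operatorname{dist}(t,T)^{\,d-\operatorname{rank}B}\qquad(t\in P).$$

**Proof.** By (5), $\sigma=-g_u^Ty$. By (9) and (6), $\sigma^T(\tilde u-\bar u)\ge\eta|y|$. This proves part 1.

For $\zeta\in Z(K)$ we have $\sigma=B^T(z-\zeta)$. Part 1 and (4) then give $|\dot z-\dot\zeta|\le C|z-\zeta|$. If $z=\zeta$ at one point, Gronwall's inequality gives $z\equiv\zeta$, and so $y=0$, a contradiction. On $K'$, the function $z$ belongs to $Z(K')$ and is independent of the restrictions of $Z(K)$. This proves part 2.

For part 3, fix $s\in P$ and put $\sigma_0(t)=B^Te^{-A^T(t-s)}z(s)$. Variation of constants and part 1 give

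$$|\sigma(t)-\sigma_0(t)|\le C\left|\int_s^t|\sigma(\tau)|\,d\tau\right|.\tag{10}$$

If $\sigma_0\equiv0$, then $\sigma\equiv0$ on $P$, which is excluded. So there is a least $j$ with $z(s)^TA^jB\ne0$, and $|\sigma_0(t)|$ is comparable to $|t-s|^j$ near $s$. Gronwall's inequality gives $|\sigma(t)|\le C|t-s|^j$. The right side of (10) is then $O(|t-s|^{j+1})$, whence $|\sigma(t)|\ge c|t-s|^j$ near $s$.

Let $R_i$ be the range of $[B,AB,\dots,A^iB]$. Once two consecutive spaces coincide, all later ones do. The choice of $j$ therefore gives $\dim R_j\ge\operatorname{rank}B+j$. Also $\zeta(s)\perp R_j$ for every $\zeta\in Z(K)$, so $\dim R_j\le d$. Hence $j\le d-\operatorname{rank}B$.

The zeros of $\sigma$ in $P$ are isolated, and so finite in number. Let $T$ consist of these zeros and the ends of $P$. ∎

The next lemma uses a splitting argument familiar from bang-bang stability theory [9,10].

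**Lemma 2.** Let $T$ be a finite nonempty subset of a compact interval. Suppose that $\omega(t)\ge c\operatorname{dist}(t,T)^k$ and $0\le q\le C$ on that interval. Then $\int q\le C\varepsilon^{1/(k+1)}$ in each of the following cases:

1. $k\ge0$ and $\int\omega q\le C\varepsilon$;
2. $k\ge2$ and $\int\omega q^2\le C\varepsilon$.

**Proof.** Put $\rho=\varepsilon^{1/(k+1)}$. Points within $\rho$ of $T$ contribute at most $C\rho$ to $\int q$. In case 1, the other points contribute at most $C\varepsilon\rho^{-k}=C\rho$. In case 2, the Cauchy–Schwarz inequality bounds their contribution by $C(\varepsilon\rho^{1-k})^{1/2}=C\rho$. ∎

**Lemma 3.** Let $(x,u)$ be $\varepsilon$-feasible for (CP$_K$), and put $\xi=x-\bar x$, $v=u-\bar u$. On every locked phase $P$,

$$\int_P(|v|^2+|Bv|)\,dt\le C\varepsilon^{1/d}.$$

In case (a) of (A2), also $\max_P|\xi|\le C\varepsilon^{1/d}$.

**Proof.** By (4) and (5),

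$$\psi:=\frac{d}{dt}(z^T\xi)=\sigma^Tv-y^Tg_x\xi=-y^T(g_x\xi+g_uv).$$

By (A2) and (6), $\psi\ge|y|\{\kappa Q(\xi,v)-\varepsilon\}$. The end conditions give $\int_K\psi=O(\varepsilon)$. Therefore

$$\int_K|\psi|\,dt+\int_K|\sigma|\,Q(\xi,v)\,dt\le C\varepsilon.\tag{11}$$

On $P$ we have $\operatorname{rank}B\ge1$, so $|\sigma|\ge c\operatorname{dist}(t,T)^{d-1}$. Part 1 of Lemma 2 gives $\int_P|v|^2\le C\varepsilon^{1/d}$.

We claim that there is $q\ge0$ with

$$|Bv|\le C(q+|\xi|)\ \text{ on }P,\qquad\int_Pq\,dt\le C\varepsilon^{1/d},\tag{12}$$

where the term $|\xi|$ is absent in case (b).

Suppose first that $\operatorname{rank}B=1$. Then $\sigma(t)$ spans the row space of $B$ for almost every $t\in P$, so

$$|Bv|\le C\frac{|\sigma^Tv|}{|\sigma|}\le C\frac{|\psi|+|y^Tg_x\xi|}{|\sigma|}.$$

Take $q=|\psi|/|\sigma|$. It is bounded by part 1 of Lemma 1. Then (11) and part 1 of Lemma 2 give (12).

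Suppose next that $\operatorname{rank}B\ge2$, so that $d\ge2$, and take $q=|v|$. If $d=2$, then $|\sigma|\ge c$ by Lemma 1, and (12) follows from (11) and the Cauchy–Schwarz inequality. If $d\ge3$, use part 2 of Lemma 2 with $k=d-1$.

This completes case (b). In case (a), there is a point $s\in P$ with $|\xi(s)|\le C\varepsilon^{1/d}$. For $d\ge2$, this follows from $\int_P|\sigma||\xi|^2\le C\varepsilon$. For $d=1$, (11) and the end conditions give $z^T\xi=O(\varepsilon)$ throughout $K$. For each $\zeta$ in a basis of $Z(K)$, the function $\zeta^T\xi$ is constant, hence also $O(\varepsilon)$. At any fixed $s$, these $n$ vectors form a basis by Lemma 1, so $\xi(s)=O(\varepsilon)$.

Finally, (12) gives $|\dot\xi|\le C(|\xi|+q)$. Gronwall's inequality bounds $\max_P|\xi|$, and (12) then bounds $\int_P|Bv|$. ∎

**Definition 2.** In case (a), a *Fritz John chain of length $k$* at $\bar w$ is constructed as follows. Initially all phases are free. In each of $k$ rounds, choose on every maximal block of free phases either an abnormal multiplier or the zero multiplier. The phases so locked cease to be free. After the last round, choose a normal multiplier on every remaining maximal block.

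This adapts the reduction procedures of [4,5] to (CP).

**Theorem 1 (Sufficiency and Necessity).** Assume (A1), (A2)(a) and (A3). A feasible process is optimal if and only if it has a Fritz John chain of length at most $n$.

**Proof.** Suppose that $\bar w$ has a chain. Apply Lemma 3, with $\varepsilon\to0$, round by round. It shows that every feasible process agrees with $\bar w$ on all locked phases. Every feasible state therefore agrees with $\bar x$ at the ends of the remaining blocks. On each of these blocks $\bar w$ minimizes (7), and so is optimal there. Hence $\bar w$ is optimal.

Conversely, let $\bar w$ be optimal. In each round, use Proposition 1 to choose an abnormal multiplier on every maximal free block without a Slater process, and choose zero on the others. By Lemma 1, after $j$ rounds every maximal free block $K$ without a Slater process satisfies $1\le d(K)\le n-j$. None remains after $n$ rounds. Since $\bar w$ is optimal on every block, Proposition 1 supplies the normal multipliers. ∎

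**Theorem 2 (Error Bound).** Assume (A1)–(A3). There is $C$ such that, for every $\varepsilon\in(0,1]$ and every $\varepsilon$-feasible $(x,u)$, some feasible $(\hat x,\hat u)$ satisfies

$$\|x-\hat x\|_\infty+\|u-\hat u\|_2^2\le C\varepsilon^{1/n!}.\tag{13}$$

**Proof.** Fix a regular feasible $\bar w$. We prove, by induction on $d$, that (13) holds with exponent $1/d!$ for every problem (CP$_K$) with $d(K)\le d$. Only small $\varepsilon$ need be considered, since otherwise $\hat w=\bar w$ will do.

Suppose that (CP$_K$) has a Slater process $w^0$. The map from solutions of $\dot\xi=A\xi+Bv$ to their two end values has finite-dimensional range. It therefore has a bounded linear right inverse on that range. Applying this to the end values of $w-\bar w$, we find a process $w'$ with exact end values and $\|w-w'\|_\infty\le C\varepsilon$. Then $g_i(t,w')\le C_1\varepsilon$ for some constant $C_1$. The process

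$$\hat w=(1-\theta)w'+\theta w^0,\qquad\theta=\frac{C_1\varepsilon}{C_1\varepsilon+\eta_0},$$

is feasible and lies uniformly within $C\varepsilon$ of $w$. By Proposition 1 and Lemma 1, this covers the case $d=0$.

Now suppose that there is no Slater process. We may assume $d(K)=d\ge1$. Choose an abnormal multiplier.

*Case (a).* Let $K'$ be a maximal block of unlocked phases. Each end of $K'$ is an end of $K$ or of a locked phase. By Lemma 3, $w$ is $C\varepsilon^{1/d}$-feasible for (CP$_{K'}$). By Lemma 1, $d(K')\le d-1$. The induction hypothesis gives a feasible process on $K'$ with error at most

$$C(\varepsilon^{1/d})^{1/(d-1)!}=C\varepsilon^{1/d!}.$$

On the locked phases use $\bar w$, whose error is at most $C\varepsilon^{1/d}$ by Lemma 3. The states match at the junctions, so these pieces form the required process.

*Case (b).* On the locked phases, replace $B$ by $0$ and $h_0$ by $h_0+B\bar u$. Since $g_x=0$, the space $Z(K)$ of the new system contains both $z$ and the old space $Z(K)$. Its effective dimension is thus at most $d-1$.

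Let $u'=\bar u$ on locked phases and $u'=u$ elsewhere. Let $x'$ be the resulting state, with the same initial value as $x$. Lemma 3 gives

$$\|x-x'\|_\infty+\|u-u'\|_2^2\le C\varepsilon^{1/d}.$$

So $(x',u')$ is $C\varepsilon^{1/d}$-feasible for the new system. The induction hypothesis gives a feasible process of that system with error at most $C\varepsilon^{1/d!}$. Reset its control to $\bar u$ on the locked phases. This leaves its state unchanged, does not increase the distance from $u'$, and makes it feasible for the original system. ∎

We now construct the extremal example. Take $I=[0,n]$ and $m=2$. The phases are $P_d=[n-d,n-d+1]$, which occur in the order $P_n,\dots,P_1$.

**(E$_n$):** Minimize $-\int_0^n u_2\,dt$ subject to

$$x(0)=x(n)=0,\qquad g=|x|^2+|u|^2-2u_1\le0,$$

and the following dynamics. On $P_d$ with $d\ge2$,

$$\dot x_{d-1}=-u_1,\qquad\dot x_i=x_{i+1}\quad(1\le i\le d-2),\qquad\dot x_d=-x_1.$$

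On $P_1$, $\dot x_1=u_1$. On every $P_d$, the coordinates $x_i$ with $i>d$ are constant.

Thus the first $d$ coordinates form a chain of integrators on $P_d$, with $x_d^{(d)}=u_1$. In particular, the system is controllable on $I$.

**Theorem 3 (Sharpness).** For every $n\ge1$, problem (E$_n$) satisfies (A1), (A2)(a) and (A3), and its only feasible process is zero. Moreover:

1. Every Fritz John chain at zero has length at least $n$.
2. For every sufficiently small $\varepsilon>0$, there is a process with piecewise constant control, exact end values and $g\le\varepsilon$, such that
$$\|x\|_\infty\ge c\varepsilon^{1/n!},\qquad\|u\|_2^2\ge c\varepsilon^{1/n!},\qquad J\le-c\varepsilon^{1/(2\cdot n!)}.$$

Uniqueness and part 2 remain true if $|x|^2$ is deleted from $g$. Hence the exponent in (13) is best possible in both cases of (A2).

**Proof.** Either version of the constraint forces $u_1\ge0$. If a feasible state is zero at the start of $P_d$, then at the end of that phase

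$$x_d=\int_{P_d}\frac{(n-d+1-t)^{d-1}}{(d-1)!}\,u_1(t)\,dt.$$

This coordinate never changes again, so the integral is zero. Thus $u_1=0$, and then $u_2=0$ and $x=0$, on $P_d$. Induction proves uniqueness. Assumption (A3) holds with $\tilde u=(1,0)$, and (A1) and (A2) are clear.

*Part 1.* Suppose that the free phases are $P_l,\dots,P_1$. An abnormal multiplier at zero satisfies $\dot z=-A^Tz$ and $B^Tz=(2y,0)^T$. Let $P_d$ be the last phase in time that it locks.

If $d\ge2$, then $B^Tz=0$ on $P_{d-1}$. The first $d-1$ coordinates are controllable on that phase, so $z_1=\dots=z_{d-1}=0$ at the end of $P_d$. For any $d\ge1$, the adjoint equation now shows that $z_d$ is constant on $P_d$ and

$$2y(t)=z_d\,\frac{(n-d+1-t)^{d-1}}{(d-1)!}\qquad(t\in P_d).\tag{14}$$

Hence $z_d>0$. If $d<l$, then $2y(t)=-z_d(t)$ on $P_{d+1}$. This is negative near the end of that phase, which is impossible. So a round can lock only the first free phase.

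No phase admits a normal multiplier, because the second component of (5) would read $-1=0$. All $n$ phases must therefore be locked, which takes $n$ rounds.

*Part 2.* For $n=1$, take $u_2=\sqrt{\varepsilon/2}$, with $u_1=-\varepsilon/8$ on the first half of $I$ and $u_1=\varepsilon/8$ on the second.

Let $n\ge2$. Put $\varepsilon_n=\varepsilon$ and $\varepsilon_{d-1}=\varepsilon_d^{1/d}$, so that $\varepsilon_1=\varepsilon^{1/n!}$. Write $\asymp$ for equality up to positive bounded factors. We arrange that, at the start of each $P_d$ with $d<n$,

$$x_i=0\ \ (i>d),\qquad-x_d\asymp\varepsilon_d,\qquad x_i=O(\varepsilon_d^2)\ \ (i<d).\tag{15}$$

On $P_d$ with $d\ge2$, first consider the constant control $(\mu,0)$, where

$$\mu=-\varepsilon/4\ \text{ if }d=n,\qquad\mu=\varepsilon_d^{3/2}\ \text{ if }d<n.$$

The state stays $O(\varepsilon_d)$. Hence $g=O(\varepsilon_d^2)-2\mu\le\varepsilon$ for small $\varepsilon$.

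The resulting end state $\xi$ satisfies $-\xi_d\asymp\varepsilon_d$. Indeed, for $d=n$ we have $\xi_n=-\varepsilon/(4\cdot n!)$. For $d<n$, the coordinates below $d$ stay $O(\varepsilon_d^{3/2})$, since their equations do not involve $x_d$. So $x_d$ changes by only $O(\varepsilon_d^{3/2})$.

Now change $u_1$ to $1$ during the last $\rho$ units of the phase, where

$$(1-\mu)\rho^d/d!=-\xi_d.$$

Then $\rho\asymp\varepsilon_{d-1}$. During this pulse, $g=|x|^2-1<0$. At the end of the phase,

$$x_d=0,\qquad x_i=\xi_i-(1-\mu)\frac{\rho^{d-i}}{(d-i)!}\quad(i<d).$$

Since $\xi_i=O(\varepsilon_d)=O(\varepsilon_{d-1}^2)$, this is (15) for $d-1$.

We reach $P_1$ with $x=(-\delta,0,\dots,0)$ and $\delta\asymp\varepsilon^{1/n!}$. There take $u=(\delta,\sqrt\delta)$. Then $g\le2\delta^2-\delta\le0$ and $x(n)=0$. Moreover $\|x\|_\infty\ge\delta$, $\|u\|_2^2\ge\delta$ and $J=-\sqrt\delta$. Deleting $|x|^2$ only decreases $g$. ∎

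The next two remarks show that no exponent depending only on $n$ exists if piecewise constancy or regularity is dropped.

**Remark 1.** In (E$_1$), replace the dynamics by $\dot x=t^ku_1$. Zero is still the only feasible process. Take $u=(1,0)$ on $[0,\rho]$ and $u=(-\varepsilon/4,0)$ afterwards, where $\rho^{k+1}=\varepsilon/(4+\varepsilon)$. For small $\varepsilon$ this process is $\varepsilon$-feasible, and $\|u\|_2^2\ge c\varepsilon^{1/(k+1)}$. Here $k$ is arbitrary.

**Remark 2.** Take $n=2$, $m=1$, zero end values and $g=|x|^2+u^2-2x_1$. Use $k$ pairs of unit phases, with $\dot x=(0,u)$ in the first of each pair and $\dot x=(x_2,0)$ in the second. Then append the same phases in reverse order, with the opposite sign. Phase by phase, zero is the only feasible process, and (A3) fails.

Under $g\le\varepsilon$, consider a pair starting with $x_1=s\ge0$ small and $0\le x_2\le\frac12\sqrt{s+\varepsilon}$. A constant control can raise $x_2$ to $\frac12\sqrt{s+\varepsilon}$. The second phase, with $u=0$, then raises $x_1$ by that amount. After $k$ pairs, $x_1\asymp\varepsilon^{2^{-k}}$. Retracing the path returns the state to zero.

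## 4. Fritz John Type Duality

The dual of [3], with the sign of $\dot z$ as in (4), is the following. The pair $(x,u)$ need not satisfy (2).

**(FrCD):** Maximize $\int_If(t,x,u)\,dt$ subject to (1), (4), (5) and

$$\int_Iy^Tg\,dt\ge0,\qquad\int_Iz^T(h-\dot x)\,dt\ge0,\qquad(r,y)\ge0,\qquad(r,y,z)\ne0.$$

Let $D(M)$ be the supremum of the objective over dual feasible points with $r>0$ and $\|y\|_1\le Mr$. Let $V(\varepsilon)$ be the infimum of $J$ subject to (1), (2) and $g\le\varepsilon\mathbf 1$. Thus $V(0)$ is the value of (CP). Put $\gamma=1/(2\cdot n!)$.

**Theorem 4 (Weak Duality).** Under (A1)–(A3), $D(M)\le V(\varepsilon)+M\varepsilon$ for all $M,\varepsilon\ge0$.

**Proof.** Scale a dual feasible point so that $r=1$, and let $w$ be its pair $(x,u)$. This pair minimizes (7). For any process $w'$ admissible in the definition of $V(\varepsilon)$,

$$J(w)\le L(w)\le L(w')\le J(w')+\varepsilon\|y\|_1.\qquad∎$$

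**Theorem 5 (Zero Duality Gap, with Rate).** Under (A1)–(A3), there is $C$ such that, for all sufficiently large $M$,

$$0\le V(0)-D(M)\le CM^{-1/(2\cdot n!-1)}.$$

**Proof.** The first inequality is Theorem 4 with $\varepsilon=0$.

For $0\le\varepsilon\le1$, the controls admissible for $V(\varepsilon)$ form a nonempty, closed, convex subset of $L^2$ that is bounded in $L^\infty$. The cost is convex and continuous on it. So a minimizer $w_\varepsilon$ exists. Since $f$ is Lipschitz in $(x,u)$ on bounded sets, Theorem 2 gives

$$V(0)-V(\varepsilon)\le C_0\varepsilon^\gamma.\tag{16}$$

By Theorem 2, the state $x_\varepsilon$ is uniformly close to a feasible state when $\varepsilon>0$ is small. By (A3), $w_\varepsilon$ is therefore regular. Any feasible process of (CP) is a Slater process for the constraints $g-\varepsilon\mathbf 1\le0$. Proposition 1 gives a normal multiplier at $w_\varepsilon$ with $y^Tg=\varepsilon|y|$.

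The point $(w_\varepsilon,1,y,z)$ is feasible for (FrCD), and its objective value is $V(\varepsilon)$. Moreover,

$$V(\varepsilon)+\varepsilon\|y\|_1=L(w_\varepsilon)\le L(w_0)\le V(0).$$

By (16), $\|y\|_1\le C_0\varepsilon^{\gamma-1}$. Choose $\varepsilon$ so that $C_0\varepsilon^{\gamma-1}=M$. Then

$$V(0)-D(M)\le C_0\varepsilon^\gamma=CM^{-\gamma/(1-\gamma)},$$

and $\gamma/(1-\gamma)=1/(2\cdot n!-1)$. ∎

**Theorem 6 (Limits of Duality).** Consider problem (E$_n$).

1. For $n\ge1$ and all sufficiently large $M$,
$$V(0)-D(M)\ge cM^{-1/(2\cdot n!-1)}.$$
2. For $n\ge2$, the objective of (FrCD) is unbounded above on its feasible points with $r=0$ and $y\ne0$.

**Proof.** Here $V(0)=0$. Theorems 3 and 4 give $D(M)\le-c\varepsilon^\gamma+M\varepsilon$ for small $\varepsilon$. Taking $\varepsilon=(c/(2M))^{1/(1-\gamma)}$ proves part 1.

For part 2, let $z$ solve $\dot z=-A^Tz$, with $z=(0,\dots,0,1)^T$ on $[1,n]$. Define $y$ on $P_n$ by (14), and put $y=0$ afterwards. Take $x=0$ and $u_1=0$. Take $u_2=-s$ on $P_1$ and $u_2=0$ elsewhere.

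Then (4) and (5) hold with $r=0$, while $yg=0$ and $h-\dot x=0$. The point is dual feasible, and its objective value is the arbitrary number $s$. ∎

Part 2 does not contradict [3], since $\int yg\,dt$ is not strictly pseudoconvex for this $y$. It shows that strong convexity of $g$ cannot replace that hypothesis, even with a linear cost and controllable linear dynamics.

Weak duality is restored by requiring $r>0$, and part 1 gives the cost of doing so. In (E$_n$), a dual bound accurate to $\delta$ requires $\|y\|_1/r\ge c\,\delta^{-(2\cdot n!-1)}$ as $\delta\to0$. With four states, this is $c\,\delta^{-47}$.

## 5. Mathematical Programming Problems

For comparison, consider the static counterpart of (CP).

**(CP$_0$):** Minimize $f(u)$ subject to $g(u)\le0$ and $h(u)=0$.

Here $f$ and $g$ are continuously differentiable, $f$ is convex, $h$ is affine, and each $g_i$ is strongly convex. Let $\bar u$ be feasible. The following facts are standard.

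If a Slater point exists, a convex combination with it gives a Lipschitz error bound. Otherwise $\bar u$ has a Fritz John multiplier with $r=0$ and $y\ne0$. Every $u$ with $h(u)=0$ and $g(u)\le\varepsilon\mathbf 1$ then satisfies

$$\kappa|y|\,|u-\bar u|^2\le y^Tg(u)\le\varepsilon|y|.$$

So one multiplier decides optimality, as in [2], and the error is $O(\varepsilon^{1/2})$ in every dimension. The argument of Theorem 5 gives a dual gap of $O(1/M)$. This rate occurs for the problem of minimizing $-u$ subject to $u^2\le0$, where $D(M)=-1/(2M)$.

These are the rates that Theorems 2 and 5 give for the control and the dual gap when $n=1$. For $n\ge2$, the worst-case rates in control are strictly slower. A static abnormal multiplier constrains all variables at once, whereas a control multiplier can vanish to high order and then leave entire phases unconstrained.

## 6. Conclusion

For piecewise time-invariant linear systems with convex cost and regular strongly convex constraints, the worst-case error exponent is $1/n!$ for the state and $1/(2\cdot n!)$ for the control in $L^2$. The normal part of the Fritz John type dual has no gap, and its worst-case convergence rate is $M^{-1/(2\cdot n!-1)}$. Under joint strong convexity, $n$ rounds of abnormal multipliers followed by a normal one characterize optimality. Problem (E$_n$) attains all these bounds. The constants depend on the problem, and we have not estimated them. The best exponents for a prescribed number of phases smaller than $n$ are also not determined here.
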